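\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ghw}{\mathsf{ghw}}
\newcommand{\fhw}{\mathsf{fhw}}
\newcommand{\fhd}{\mathsf{fhd}}
\newcommand{\subw}{\mathsf{subw}}
\newcommand{\core}{\mathsf{core}}
\newcommand{\size}{\mathsf{size}}
\newcommand{\spl}{\mathsf{spl}}
\newcommand{\SUB}{\mathrm{SUB}}
\newcommand{\fpt}{\mathsf{FPT}}
\newcommand{\wone}{\mathsf{W}[1]}

\title{The Bounded-Depth Complexity of Conjunctive Queries\\ with Arbitrary Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Assuming $\fpt\neq\wone$, Lanzinger showed that polynomial time, fixed-parameter tractability, and bounded generalised hypertree width of the cores coincide for recursively enumerable classes of degree 2 conjunctive queries. We prove a characterisation of the same form for non-uniform constant-depth circuits, where each query is given its own circuits. It holds for every class of conjunctive queries, with no bound on degree or arity and no complexity assumption: polynomial size, fixed-parameter size, and bounded \emph{fractional hypertree depth} of the cores are equivalent. The proof combines a constant-depth join algorithm for fractional edge covers with an obstruction theorem for arbitrary hypergraphs. When the depth may depend on the query, we show that fixed-parameter size is characterised by the submodular width of the cores. For bounded degree, this yields an unconditional circuit version of Lanzinger's theorem.
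\end{abstract}

\section{Introduction}

A central aim in the study of conjunctive queries (CQs) is to read the complexity of a query off its structure. For bounded arity, Grohe~\cite{Grohe} showed that the deciding property is the treewidth of the core. For unbounded arity, Marx~\cite{Marx} characterised fixed-parameter tractability by submodular width. Lanzinger~\cite{L22} extended the full form of Grohe's theorem to queries of unbounded arity and degree 2. For a recursively enumerable class of such queries, and assuming $\fpt\neq\wone$, he proved the equivalence of three statements: the class can be answered in polynomial time, it is fixed-parameter tractable, and its cores have bounded generalised hypertree width. He has since extended the equivalence, with fractional hypertree width, to bounded incidence degeneracy and so to every bounded degree~\cite{L26}.

These three-way characterisations restrict how the atoms of a query may overlap, and their lower bounds rest on an unproven assumption. They also say little about parallel evaluation. Every fixed CQ has circuits of constant depth, obtained by trying all assignments at once, but the exponent of their size grows with the query. Algorithms that follow a decomposition keep the exponent fixed, but their number of rounds grows with the query. This leads to two questions.
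\begin{enumerate}\itshape
\item For which classes of queries can the depth and the exponent both be kept constant?
\item Can the limits of efficient evaluation by such circuits be determined without restricting the degree and without complexity assumptions?
\end{enumerate}

\paragraph{Contributions}
We answer both questions. The relevant parameter is a fractional relaxation of hypertree-depth, and our main result (Theorem~\ref{thm:main}) is the following.

\begin{center}
\parbox{0.9\textwidth}{\itshape
Let $\mathcal Q$ be any class of CQs. The queries of $\mathcal Q$ have constant-depth circuits of size polynomial in query and database if and only if they have constant-depth circuits of fixed-parameter size, if and only if their cores have bounded fractional hypertree depth.}
\end{center}

In more detail, we show the following.
\begin{enumerate}
\item Queries of bounded fractional hypertree depth have circuits of constant depth and polynomial size (Theorem~\ref{thm:upper}). The main step handles sets of variables with a small \emph{fractional} edge cover, which may need arbitrarily many atoms to cover integrally.
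\item Every hypergraph of large fractional hypertree depth admits a low-congestion embedding of a long path or of all large cubic graphs (Theorem~\ref{thm:structure}). This takes the place of the excluded jigsaw theorem of~\cite{L22}, and it holds for all hypergraphs.
\item If the depth may depend on the query, then fixed-parameter size is possible exactly when the cores have bounded submodular width (Theorem~\ref{thm:subw}). For bounded degree we obtain, in this model and unconditionally, the three-way equivalence of~\cite{L22} with its original width measure (Corollary~\ref{cor:ghw}).
\end{enumerate}
The price of this generality is the model. Our upper bounds are non-uniform, except in Corollary~\ref{cor:paths}: a circuit is built for a given query and database size. Our lower bounds concern only circuits whose depth is independent of the database. Thus we remove the hypotheses of~\cite{L22} for bounded-depth circuits, and we claim no unconditional lower bound for general algorithms.

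\paragraph{Related Work}
Our two regimes of depth correspond to non-uniform versions of the classes para-$\mathsf{AC}^0$ and para-$\mathsf{AC}^{0\uparrow}$ studied by Bannach, Stockhusen and Tantau~\cite{BST}. For graph patterns, Amano~\cite{Amano} gave circuits with exponent linear in the treewidth. Li, Razborov and Rossman~\cite{LRR} proved nearly matching lower bounds. We use their bounds, and those for small-distance connectivity~\cite{BIP,COST}, as black boxes. Rosenthal~\cite{Rosenthal} combined the bounds of~\cite{LRR} with Marx's embeddings into graphs. The lower bound in Theorem~\ref{thm:subw} is the direct analogue for hypergraphs, and the work there lies in the upper bound.

For bounded arity, our parameter is bounded exactly when tree-depth is, and tree-depth governs the logarithmic-space case in the classification of Chen and M\"uller~\cite{CM}. Keppeler, Schwentick and Spinrath~\cite{KSS} give work-efficient constant-time parallel algorithms for fixed queries, including acyclic queries and worst-case optimal joins. There the constant may depend on the query. Berkholz and Vinall-Smeeth~\cite{BVS} prove unconditional lower bounds in terms of submodular width for a different task, the factorised representation of all answers.

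\paragraph{Structure}
Section~\ref{sec:prelim} fixes notation and states the results we cite. Section~\ref{sec:fhd} introduces fractional hypertree depth and constructs the circuits. Section~\ref{sec:forbid} proves the structural theorem and the main characterisation. Section~\ref{sec:subw} treats query-dependent depth, with one proof deferred to the appendix. Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, and $\log$ is the binary logarithm.

\paragraph{Graphs \& Hypergraphs}
Hypergraphs are finite and have neither empty edges nor isolated vertices. The \emph{degree} of $H$ is the largest number of edges containing one vertex. Adjacency, paths, induced paths, connected sets and components refer to the \emph{primal graph}, in which two vertices are adjacent if some edge contains both. Connected sets are non-empty, and a path may consist of one vertex. Two vertex sets \emph{touch} if some edge meets both. In particular, intersecting sets touch.

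An \emph{embedding} of a graph $G$ into $H$ assigns a connected set $B_u\subseteq V(H)$ to each $u\in V(G)$, so that $B_u$ and $B_{u'}$ touch whenever $uu'\in E(G)$. The sets may overlap. The \emph{congestion} is the maximum, over $e\in E(H)$, of the number of $u$ with $B_u\cap e\neq\emptyset$.

\paragraph{Width Parameters}
A \emph{fractional edge cover} of $S\subseteq V(H)$ gives the edges non-negative weights so that each $v\in S$ lies in edges of total weight at least 1. Its least possible total weight is $\rho^*(S)$. With integral weights we obtain $\rho(S)$. A \emph{tree decomposition} labels the nodes of a tree with vertex sets, called bags, so that every edge lies in a bag and the bags containing any one vertex form a subtree. For a set function $b$, the \emph{$b$-width} of $H$ is the minimum, over tree decompositions, of the largest value of $b$ on a bag.

The generalised and fractional hypertree widths $\ghw(H)$ and $\fhw(H)$ are the $\rho$-width and the $\rho^*$-width. The submodular width $\subw(H)$ is the supremum of the $b$-width over monotone submodular $b$ with $b(\emptyset)=0$ and $b(e)\le1$ for all edges $e$. One has $1\le\subw\le\fhw\le\ghw$~\cite{Marx}.

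\paragraph{Conjunctive Queries}
A CQ $q$ is a non-empty conjunction of relational atoms over variables, each of arity at least one. Its length is $\|q\|$, and $q(D)$ is its set of solutions in a database $D$. We study the question whether $q(D)\neq\emptyset$. The hypergraph of $q$ has the variables as vertices and the variable sets of the atoms as edges. We apply hypergraph parameters to queries in this way.

The \emph{core} $\core(q)$ is a smallest subquery to which $q$ maps homomorphically. It has a solution in exactly the same databases as $q$, and each of its endomorphisms is an automorphism. We say that a class has bounded \emph{semantic} width, for any of our parameters, if that parameter is bounded on its cores (cf.~\cite{CGLP}).

\paragraph{Circuits}
Circuits consist of NOT gates and unbounded fan-in AND and OR gates. Their size is the number of gates. Relations are given as lists of tuples, as in~\cite{L22}. Precisely, let $n\ge2$ be a power of two. A \emph{database of order $n$} for $q$ has $n$ rows for each relation symbol of $q$. A row consists of a tuple over $[n]$, written in binary, and a bit saying whether the row is present. Rows may repeat and come in any order. We write $\size_d(q,n)$ for the least size of a circuit of depth at most $d$ that decides $q(D)\neq\emptyset$ on databases of order $n$. Note that
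\begin{equation}\label{eq:core}
\size_d(q,n)=\size_d(\core(q),n).
\end{equation}

For a graph $G$, the function $\SUB_G(M)$ has one input bit for each edge $uu'$ of $G$ and each choice of values in $[M]$ for $u$ and $u'$. It asks whether some map $V(G)\to[M]$ selects a true bit on every edge. In the next two statements the graph is fixed and $M$ grows.

\begin{proposition}[Chen, Oliveira, Servedio and Tan~\cite{COST}; see also~\cite{BIP}]\label{prop:path}
For every $d$ there is $\delta>0$ such that, for all sufficiently large $\ell$ and the path $P$ on $\ell$ vertices, $\SUB_P(M)$ has no depth-$d$ circuits of size $O(M^{\ell^\delta})$.
\end{proposition}

The bound in~\cite{COST} is $M^{\Omega(\ell^{1/d}/d)}$ for deciding whether two given vertices of an $M$-vertex graph are at distance at most $\ell$. That problem is a projection of $\SUB_P(M)$ for the path with $\ell$ edges.

\begin{proposition}[Li, Razborov and Rossman~\cite{LRR}]\label{prop:exp}
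There are $\gamma>0$ and arbitrarily large cubic graphs $G$ such that, for every $d$, $\SUB_G(M)$ has no depth-$d$ circuits of size $O(M^{\gamma|V(G)|})$.
\end{proposition}

This is their lower bound $M^{\kappa(G)-o(1)}$ together with $\kappa(G)=\Omega(|V(G)|)$ for cubic expanders. See also~\cite[Section~3.2]{Rosenthal}. The last statement is needed only in Section~\ref{sec:subw}.

\begin{proposition}[Marx~{\cite[Theorems 5.1 and 6.1]{Marx}}]\label{prop:marx}
There is a constant $c_0$ such that, for every hypergraph $H$, all sufficiently large cubic graphs $G$ embed into $H$ with congestion at most $c_0|V(G)|/\subw(H)^{1/4}$.
\end{proposition}

Marx bounds the \emph{edge depth} of the embedding, which is at least its congestion.

\section{Fractional Hypertree Depth}\label{sec:fhd}

A circuit of constant depth can afford a constant number of rounds of the following kind: try all candidate values for a block of variables, and then treat the remaining components independently. Our parameter measures the cost of dismantling a hypergraph in this way.

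\begin{definition}\label{def:fhd}
For a hypergraph $H$ and $X\subseteq V(H)$, define $\fhd(X)$ recursively. Let $\fhd(\emptyset)=0$. If $X$ has several components, then $\fhd(X)$ is the maximum over its components. If $X$ is connected, then
\[
\fhd(X)=\min_{\emptyset\neq S\subseteq X}\bigl(\rho^*(S)+\fhd(X\setminus S)\bigr).
\]
The \emph{fractional hypertree depth} of $H$ is $\fhd(H)=\fhd(V(H))$.
\end{definition}

With $\rho$ in place of $\rho^*$, this is essentially the hypertree-depth of Adler, Gaven\v{c}iak and Klimo\v{s}ov\'a~\cite{AGK}. The relaxation makes a real difference.

\begin{example}\label{ex:gm}
Take the $t$-element subsets of $[2t]$ as vertices. For each $i\in[2t]$, form an edge from the subsets containing $i$. Weight $1/t$ on every edge covers all vertices, so $\fhd\le2$. These hypergraphs have unbounded $\ghw$~\cite{GM}.
\end{example}

\begin{theorem}\label{thm:upper}
For every integer $k\ge1$ there are $c$ and $d=O(k)$ such that $\size_d(q,n)\le(\|q\|n)^c$ for all $n$ and all CQs $q$ with $\fhd(q)\le k$.
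\end{theorem}

The difficulty is to list candidate values for a single block $S$ with $\rho^*(S)\le k$. The usual method extends partial solutions one variable at a time~\cite{GM}, which takes too many rounds. We proceed in two steps. Hashing recovers a solution on a random set that contains each variable of $S$ with high probability. Most atoms can then infer their remaining values on their own.

Fix $q$ and $n$. For every edge $e$, choose one atom with variable set $e$. The \emph{table} $T_e$ consists of the present rows of its relation that respect the repeated variables of the atom. We read these rows as assignments on $e$, counted with multiplicity. Every solution agrees with some row of every table.

A \emph{sampler} is a probability distribution over circuits that read a database and output an assignment to some variables. Their depth must be bounded by an absolute constant. All random choices are wired into the circuit and are independent of the database. Each operation below is described by a fixed number of quantifiers over tables, rows, variables and bit positions. It therefore has circuits of absolutely bounded depth and polynomial size.

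The first step uses random binning in the manner of Slepian and Wolf~\cite{SW}. Its potential function is the logarithm of the fractional cover bound of~\cite{GM}.

\begin{lemma}\label{lem:hash}
Let $e_1,\dots,e_t$ be edges, not necessarily distinct, and let each variable of a set $W$ lie in at least $t/K$ of them. Partition $W$ into \emph{cells} $V_1,\dots,V_m$ according to membership in $e_1,\dots,e_t$. There is a sampler of size $(t\|q\|n)^{O(1)}$ that, for every $D$ and every $\tau\in q(D)$, outputs $\tau|_W$ with probability at least
\[
\tfrac12\,n^{-5K}\bigl(2t(5K\log n+1)\bigr)^{-m}.
\]
\end{lemma}

\begin{proof}
Write $T_a$ for $T_{e_a}$. If $V_i\subseteq e_a$, then each row of $T_a$ has a value on $V_i$. The \emph{name} of this value is the least pair (table, row) in which it occurs on $V_i$. Thus distinct values on a cell have distinct names in $[t]\times[n]$.

Let $\Lambda=\lfloor5K\log n\rfloor$. For every cell $V_i$, the sampler makes the following independent uniform choices:
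\begin{itemize}
\item hash functions $\chi_{i,1},\dots,\chi_{i,\Lambda}\colon[t]\times[n]\to\{0,1\}$;
\item a length $\lambda_i\in\{0,\dots,\Lambda\}$ and then a string $\beta_i\in\{0,1\}^{\lambda_i}$;
\item an index $a(i)$ with $V_i\subseteq e_{a(i)}$, and an ordering of the $n$ row positions.
\end{itemize}
A row of $T_a$ \emph{survives} if, for every cell $V_i\subseteq e_a$, the first $\lambda_i$ hash bits of the name of its value on $V_i$ form the string $\beta_i$. On $V_i$ the sampler outputs the value of the first surviving row of $T_{a(i)}$, in the ordering chosen for $i$. If there is none, the output is arbitrary.

Fix $D$ and $\tau$, and for the analysis extend each sequence of hash functions indefinitely. For a vector $\lambda$ of lengths, let $C_a(\lambda)$ be the set of rows of $T_a$ that survive when the strings $\beta_i$ are the hash bits of $\tau$. This set is never empty. Call a cell $V_i$ \emph{settled} if, for some $a$ with $V_i\subseteq e_a$, at least half of $C_a(\lambda)$ agrees with $\tau$ on $V_i$. Start from $\lambda=0$. While some cell is not settled, increase $\lambda_i$ by one for the first such cell. Consider
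\[
\Phi=\frac Kt\sum_{a=1}^t\log|C_a(\lambda)|,\qquad 0\le\Phi\le K\log n .
\]

A step at $V_i$ uses a hash function that is independent of the earlier steps. In each table containing $V_i$, more than half of the current rows differ from $\tau$ on $V_i$, and each of these is removed with probability $1/2$. Hence the expected size of $C_a$ falls to at most $3/4$ of its value. By Jensen's inequality, $\log|C_a|$ falls in expectation by at least $\log(4/3)>2/5$. This applies to at least $t/K$ tables, and no set grows. So each step lowers $\Phi$ by at least $2/5$ in conditional expectation, and the expected number of steps is at most $\frac52K\log n$. With probability at least $1/2$, the process ends with $\sum_i\lambda_i\le\Lambda$ and all cells settled.

Condition on such hash functions. The sampler chooses this vector $\lambda$ with probability $(\Lambda+1)^{-m}$, and then the hash bits of $\tau$ with probability at least $2^{-\Lambda}\ge n^{-5K}$. Independently for every cell, it chooses a table witnessing that the cell is settled with probability at least $1/t$. The first surviving row of that table is then correct on the cell with probability at least $1/2$. Multiplying these bounds proves the lemma.
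\end{proof}

The loss in Lemma~\ref{lem:hash} is exponential in the number of cells, so we can afford only about $\log\log(\|q\|n)$ edges at a time. The next proof shows that this suffices. It identifies a row by logarithmically many of its entries, using a randomised form of the heavy-path decomposition of a trie.

\begin{lemma}\label{lem:list}
Let $k\ge1$ be an integer, let $S\neq\emptyset$ satisfy $\rho^*(S)\le k$, and put $s=2^{4k}\|q\|n$. There is a circuit of absolutely bounded depth and size $s^{O(k^2)}$ that, given $D$, outputs a list of assignments on $S$ containing $\tau|_S$ for every $\tau\in q(D)$.
\end{lemma}

\begin{proof}
We construct a sampler of size $s^{O(1)}$ that outputs $\tau|_S$ with probability $s^{-O(k^2)}$, for each fixed $D$ and $\tau\in q(D)$. This suffices by Adleman's argument~\cite{Adleman}. There are only $2^{s^{O(1)}}$ pairs $(D,\tau)$, so by a union bound some collection of $s^{O(k^2)}$ circuits drawn from the sampler succeeds on all of them.

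Restrict all edges and tables to $S$. Normalising an optimal fractional cover gives a distribution $\mu$ on edges under which each $v\in S$ is covered with probability at least $1/k$. By the Chernoff bound, for $t$ independent edges drawn from $\mu$,
\begin{equation}\label{eq:chernoff}
\Pr[\,v\text{ lies in fewer than }t/(2k)\text{ of them}\,]\le\exp(-t/(8k)).
\end{equation}
In particular, for $r=\lceil16k\ln s\rceil$ we can fix edges $f_1,\dots,f_r$ such that every $v\in S$ lies in at least $r/(2k)$ of them.

\emph{Step 1: most variables.}
Let $t=\lceil\frac12\log\log s\rceil$. Draw $t$ edges from $\mu$, and let $W$ be the set of variables of $S$ lying in at least $t/(2k)$ of them. There are at most $2^t\le2\sqrt{\log s}$ cells. Whatever edges were drawn, Lemma~\ref{lem:hash} with $K=2k$ therefore returns $\tau|_W$ with probability $s^{-O(k)}$.

Run $32k$ independent copies of this procedure in parallel. Let $U$ be the union of their sets $W$. Define an assignment $\alpha$ on $U$ by taking the value of each variable from the first copy that covers it. Conditioned on all drawn edges, $\alpha=\tau|_U$ with probability $s^{-O(k^2)}$. By~\eqref{eq:chernoff}, every $v\in S$ satisfies
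\begin{equation}\label{eq:miss}
\Pr[v\notin U]\le\exp(-4t)\le(\log s)^{-2}.
\end{equation}

\emph{Step 2: most tables.}
Fix a linear order on $S$. For each $i\in[r]$, order the row positions of $T_{f_i}$ uniformly at random, independently of Step~1. For a row $z$ of this table and $v\in f_i$, the \emph{leader} of $z$ at $v$ is the first row among those that agree with $z$ on all variables of $f_i$ before $v$. Call $v$ a \emph{turn} of $z$ if this leader differs from $z$ at $v$. Call $z$ \emph{selected} if it agrees with $\alpha$ on $f_i\cap U$ and all its turns lie in $U$.

Any two selected rows of a table are equal as assignments. Otherwise, let $v$ be the first variable on which they differ. Both agree with $\alpha$, so $v\notin U$. They have the same leader at $v$, so $v$ is a turn of at least one of them, a contradiction.

Let $z_i$ be a row of $T_{f_i}$ that agrees with $\tau$. The sets of rows agreeing with $z_i$ on successive prefixes of $f_i$ are nested. Hence we can list the rows so that each of these sets is an initial segment of the list. Every leader of $z_i$ is then a left-to-right minimum of the list with respect to the random order. Different turns have different leaders, because the leader at a turn is excluded from all later sets. So the expected number of turns of $z_i$ is at most $1+\frac12+\dots+\frac1n\le\log s$.

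Call $i$ \emph{good} if all turns of $z_i$ lie in $U$. The turns are independent of $U$. By~\eqref{eq:miss}, $i$ fails to be good with probability at most $1/\log s\le1/(4k)$. By Markov's inequality, with probability at least $1/2$ fewer than $r/(2k)$ indices fail. In that event every $v\in S$ lies in $f_i$ for some good $i$.

\emph{Step 3: all variables.}
Choose $I\subseteq[r]$ uniformly at random. For each $v\in S$, take the least $i\in I$ with $v\in f_i$, and output the value of $v$ in a selected row of $T_{f_i}$. If there is no such index or row, the output is arbitrary.

The output is $\tau|_S$ provided that the event of Step~2 occurs, $\alpha=\tau|_U$, and $I$ is the set of good indices. The first of these events depends only on the drawn edges and the orderings of Step~2. Conditioned on those choices, the other two are independent and have probabilities $s^{-O(k^2)}$ and $2^{-r}=s^{-O(k)}$.
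\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
An optimal recursion in Definition~\ref{def:fhd} gives a rooted forest. Its nodes are the connected sets $X$ that occur, each labelled by its chosen block $S_X$, and the children of $X$ are the components of $X\setminus S_X$. The blocks partition the variables. Each has $1\le\rho^*(S_X)\le k$, and every branch has at most $k$ nodes. Blocks at incomparable nodes do not touch, so the variables of each atom lie in the blocks of a single branch.

Apply Lemma~\ref{lem:list} to all blocks in parallel. Create a gate for every node $X$ and every choice of one list position at each proper ancestor of $X$. The gate is true if some position in the list for $S_X$ meets two conditions. First, the assignment formed by the chosen entries satisfies every atom whose variables it covers. Second, the corresponding gates of all children of $X$ are true. The output is the conjunction of the gates of the roots.

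If the output is true, then following witnesses from the roots gives an assignment that satisfies every atom. Conversely, the restrictions of a solution occur in the lists and make the output true. The depth is $O(k)$. The size is $s^{O(k^3)}$, which is at most $(\|q\|n)^c$ for some $c$ depending only on $k$.
\end{proof}

\section{Forbidden Embeddings for Constant Depth}\label{sec:forbid}

We now show that Theorem~\ref{thm:upper}, applied to cores, accounts for every class with constant-depth circuits of fixed-parameter size.

\begin{theorem}\label{thm:main}
Let $\mathcal Q$ be any class of CQs. The following are equivalent.
\begin{enumerate}
\item There are constants $c,d$ with $\size_d(q,n)\le(\|q\|n)^c$ for all $q\in\mathcal Q$ and all $n$.
\item There are constants $c,d$ and a function $f$ with $\size_d(q,n)\le f(q)\,n^c$ for all $q\in\mathcal Q$ and all $n$.
\item $\mathcal Q$ has bounded semantic fractional hypertree depth.
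\end{enumerate}
\end{theorem}

\subsection{The Structure of Hypergraphs with Large Fractional Hypertree Depth}

The first obstruction is a connected set that can be divided many times.

\begin{definition}\label{def:split}
A \emph{splitting of height $h$} of a connected set $X$ is a family of connected sets $X_\sigma$, indexed by the binary strings $\sigma$ of length at most $h$. The empty string is assigned $X$. For $|\sigma|<h$, the sets $X_{\sigma0}$ and $X_{\sigma1}$ are subsets of $X_\sigma$ that do not touch. We write $\spl(X)$ for the largest height of a splitting of $X$. A hypergraph \emph{has} a splitting if one of its connected sets does.
\end{definition}

\begin{example}\label{ex:split}
An induced path on $2^{h+1}-1$ vertices has a splitting of height $h$: remove its middle vertex and recurse on the two halves. For a different example, take the nodes of a complete binary tree of height $h$ as vertices and its root-to-leaf paths as edges. This hypergraph has $\ghw=1$ and no induced path on four vertices. Nevertheless, its subtrees form a splitting of height $h$.
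\end{example}

\begin{lemma}\label{lem:splitpath}
If $H$ has a splitting of height $h$, then the path on $2^{h+1}-1$ vertices embeds into $H$ with congestion at most $h+1$.
\end{lemma}

\begin{proof}
List the sets $X_\sigma$ by an in-order traversal of the binary tree of indices. Of two consecutive indices, one is an ancestor of the other, so consecutive sets are nested and touch. Sets with incomparable indices do not touch. Hence the sets meeting a given edge have indices on one branch, and there are at most $h+1$ of them.
\end{proof}

The second obstruction comes from \emph{brambles}, that is, families of connected sets that pairwise touch. Duality between flows and fractional separators, and random routing along a flow, are central to~\cite{Marx}. A minimax argument for separators is also used in~\cite{L26}. In our setting induced paths are short, which lets us round a separator by a simple threshold, whatever the degree.

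\begin{lemma}\label{lem:bramble}
Let $H$ be connected, let each of its induced paths have at most $L$ vertices, and let $0<\varepsilon<1$. For every non-empty bramble $\mathcal B$, at least one of the following holds.
\begin{enumerate}
\item Some set $S$ with $\rho^*(S)\le8L/\varepsilon^2$ meets every member of $\mathcal B$.
\item All sufficiently large cubic graphs $G$ embed into $H$ with congestion at most $4\varepsilon|V(G)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Among the sets meeting every member of $\mathcal B$, choose $S$ with least $w=\rho^*(S)$. Dividing an optimal cover of $S$ by $w$ gives a distribution $\mu$ on edges. A \emph{routing} $P$ assigns to each ordered pair $(e,e')$ of edges a path $P(e,e')$ from a vertex of $e$ to a vertex of $e'$. The \emph{load} of an edge $g$ under $P$ is the probability that $g$ meets $P(e,e')$, for independent $e,e'$ drawn from $\mu$. By the minimax theorem, one of the following two cases occurs.

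\emph{Case 1: some distribution $x$ on edges gives expected load greater than $\varepsilon$ under every routing.}
Let
\[
S'=\Bigl\{v:\ \sum_{g\ni v}x(g)\ge\frac{\varepsilon}{2L}\Bigr\}.
\]
Scaling $x$ shows that $\rho^*(S')\le2L/\varepsilon$. If $S'$ meets every member of $\mathcal B$, we are done. Otherwise the members avoiding $S'$ lie in one component $C$ of $V(H)\setminus S'$, since they are connected and pairwise touch. Let $p$ be the $\mu$-probability that an edge meets $C$.

If $e$ and $e'$ both meet $C$, route them along a shortest path inside $C$. This path is induced and avoids $S'$, so an edge drawn from $x$ meets it with probability at most $\varepsilon/2$. Route all other pairs arbitrarily. The expected load under this routing exceeds $\varepsilon$, so
\[
\varepsilon<\varepsilon/2+(1-p^2)\le\varepsilon/2+2(1-p),
\]
and $1-p>\varepsilon/4$. The set $(S\cap C)\cup S'$ meets every member of $\mathcal B$. Keeping only the edges that meet $C$ in the cover of $S$ gives $\rho^*(S\cap C)\le pw$. By minimality, $w\le pw+2L/\varepsilon$, and hence $w\le8L/\varepsilon^2$.

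\emph{Case 2: some distribution on routings gives every edge expected load at most $\varepsilon$.}
Let $G$ be cubic with $\nu$ vertices, and orient its edges arbitrarily. Draw $e_u$ from $\mu$ independently for each $u\in V(G)$. For each arc $(u,u')$, draw an independent routing $P$ and take the path $P(e_u,e_{u'})$. Let $B_u$ consist of the paths of the arcs leaving $u$, together with the last vertices of the paths of the arcs entering $u$. Each of these parts is connected and meets $e_u$, so $B_u$ is connected. Adjacent vertices of $G$ receive intersecting sets. Thus we have an embedding.

Fix an edge $g$ of $H$. Each of the $3\nu/2$ paths meets $g$ with probability at most $\varepsilon$. Two such events are independent unless the arcs share an endpoint, so the number of paths meeting $g$ has variance $O(\nu)$. By Chebyshev's inequality, it exceeds $2\varepsilon\nu$ with probability $O(1/(\varepsilon^2\nu))$. Since $H$ is fixed, for large $\nu$ there is an outcome in which this happens for no edge $g$. Each path contributes to at most two sets $B_u$, so the congestion is at most $4\varepsilon\nu$.
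\end{proof}

\begin{theorem}\label{thm:structure}
Let $h\ge1$ be an integer and $0<\varepsilon<1$. Every hypergraph $H$ with $\fhd(H)>h\,2^{h+4}/\varepsilon^2$ has at least one of the following properties.
\begin{enumerate}
\item $H$ has a splitting of height $h$.
\item All sufficiently large cubic graphs $G$ embed into $H$ with congestion at most $4\varepsilon|V(G)|$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may pass to a component and assume that $H$ is connected. Suppose that neither property holds. By Example~\ref{ex:split}, induced paths have at most $L=2^{h+1}$ vertices. By Lemma~\ref{lem:bramble}, every bramble is met by a set of fractional cover number at most $w=2^{h+4}/\varepsilon^2$.

We show by induction on $j$ that every connected $X$ with $\spl(X)=j$ has $\fhd(X)\le(j+1)w$. Let $\mathcal B$ be the family of connected sets $Y\subseteq X$ with $\spl(Y)\ge j$. If two members did not touch, their splittings would combine to a splitting of $X$ of height $j+1$. Hence $\mathcal B$ is a bramble, and some $S\subseteq X$ with $\rho^*(S)\le w$ meets all its members. Since $X\in\mathcal B$, the set $S$ is non-empty.

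No component of $X\setminus S$ belongs to $\mathcal B$. For $j=0$ this means that there are no components. For $j>0$, each has $\spl$ at most $j-1$ and the induction hypothesis applies. In both cases $\fhd(X)\le w+jw$. Finally $\spl(V(H))\le h-1$, so $\fhd(H)\le hw$, a contradiction.
\end{proof}

\subsection{From Embeddings to Lower Bounds}

The following reduction is the usual encoding along an embedding~\cite{Marx}, combined with the usual way of handling self-joins in a core~\cite{Grohe,CGLP}. What matters here is that it costs only one layer of gates.

\begin{lemma}\label{lem:reduce}
Let $G$ be a graph without isolated vertices that embeds with congestion at most $b$ into the hypergraph of $\core(q)$. If $\size_d(q,n)=O(n^c)$ with $c\ge1$, then $\SUB_G(M)$ has circuits of depth $d+1$ and size $O(M^{bc})$.
\end{lemma}

\begin{proof}
By~\eqref{eq:core} we may assume that $q$ is a core. For a variable $v$ let $I_v=\{u\in V(G):v\in B_u\}$, and for an edge $e$ let $I_e=\bigcup_{v\in e}I_v$. Then $|I_e|\le b$. For each atom $R(v_1,\dots,v_r)$ with variable set $e$, and each map $a\colon I_e\to[M]$, give $R$ the row
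\[
\bigl((v_1,a|_{I_{v_1}}),\dots,(v_r,a|_{I_{v_r}})\bigr).
\]
The row is present if $a$ selects a true bit on every edge of $G$ inside $I_e$. There are at most $\|q\|M^b$ rows and as many constants, so after padding this is a database of order $n=O(M^b)$. Its entries are fixed, and each presence bit is a conjunction of input bits.

A witness $a$ for $\SUB_G(M)$ gives the solution $v\mapsto(v,a|_{I_v})$. Conversely, the first coordinates of any solution form an endomorphism of $q$, and hence an automorphism. Composing with its inverse gives a solution of the form $v\mapsto(v,a_v)$. Each atom is now mapped to a present row created for that same atom. So for each edge $e$, the maps $a_v$ with $v\in e$ are restrictions of one map on $I_e$ that selects only true bits.

Since $B_u$ is connected, the value $a_v(u)$ is the same for all $v\in B_u$. Call it $a(u)$. If $uu'\in E(G)$, then $B_u$ and $B_{u'}$ touch, so $u,u'\in I_e$ for some $e$. Hence $a$ selects a true bit on $uu'$.
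\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:upper} and~\eqref{eq:core} give $3\Rightarrow1$, and $1\Rightarrow2$ is trivial.

Assume statement 2, with $c\ge1$. Take $\delta$ from Proposition~\ref{prop:path} for depth $d+1$. Choose $h$ so large that the proposition applies to $\ell=2^{h+1}-1$ and that $\ell^\delta\ge c(h+1)$. Suppose that the core of some $q\in\mathcal Q$ had a splitting of height $h$. Lemmas~\ref{lem:splitpath} and~\ref{lem:reduce} would give circuits of depth $d+1$ and size $O(M^{c(h+1)})$ for the path on $\ell$ vertices, contradicting Proposition~\ref{prop:path}.

Next choose $0<\varepsilon<1$ with $4c\varepsilon\le\gamma$. Suppose that all large cubic graphs $G$ embedded into the core of some $q\in\mathcal Q$ with congestion at most $4\varepsilon|V(G)|$. Lemma~\ref{lem:reduce} would give circuits of depth $d+1$ and size $O(M^{\gamma|V(G)|})$ for all of them, contradicting Proposition~\ref{prop:exp}.

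By Theorem~\ref{thm:structure}, every $q\in\mathcal Q$ satisfies $\fhd(\core(q))\le h\,2^{h+4}/\varepsilon^2$. This bound depends only on $c$ and $d$.
\end{proof}

Queries without self-joins are cores. Thus the self-join free queries over the hypergraphs of Example~\ref{ex:gm} lie on the easy side of Theorem~\ref{thm:main}, although their $\ghw$ is unbounded. Those over the tree hypergraphs of Example~\ref{ex:split} lie on the hard side, although they are acyclic.

\subsection{Bounded Degree}

For bounded degree, and in particular for degree 2, the criterion is simpler and the upper bound is uniform.

\begin{corollary}\label{cor:paths}
Let $\mathcal Q$ be a class of CQs of bounded degree. The statements of Theorem~\ref{thm:main} hold if and only if the induced paths in the cores of $\mathcal Q$ have bounded length. In that case one uniform family of constant-depth polynomial-size circuits answers all queries of $\mathcal Q$, with the query given in the input as a table of atoms.
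\end{corollary}

\begin{proof}
Arbitrarily long induced paths give splittings of every height. The preceding proof shows that these exclude statement 2.

Conversely, let the degree be at most $\Delta$, and let induced paths in the cores have at most $L$ vertices. We use Gy\'arf\'as' path argument~\cite{Gyarfas}. In a component $X_1$ of a core, pick any $v_1\in X_1$. Given $X_i$ and $v_i$, let the block $S_i$ consist of the vertices of $X_i$ that lie in an edge with $v_i$. It is covered by at most $\Delta$ atoms. For each component $X_{i+1}$ of $X_i\setminus S_i$, continue with a vertex $v_{i+1}\in S_i$ that has a neighbour in $X_{i+1}$. Along every branch, $v_1,v_2,\dots$ is an induced path. So branches have at most $L$ blocks, and $\fhd\le\Delta L$.

Now consider a game with $\Delta L+1$ rounds. In each round the first player names an atom of $q$, and the second names a present row of its relation. The second player wins if the rows together define a consistent assignment. This condition is a fixed first-order sentence about the input, so it has uniform circuits of constant depth and polynomial size.

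A solution gives the second player a winning strategy. Conversely, fix a winning strategy. Along each branch above, play the atoms covering its blocks in order, and give each block the values so obtained. The variables of any atom of the core lie on one branch, and playing that atom next shows that it is satisfied. Hence the core, and therefore $q$, has a solution.
\end{proof}

\section{On Query-Dependent Depth}\label{sec:subw}

We now let the depth depend on the query, though still not on the database. The boundary then moves from fractional hypertree depth to submodular width.

\begin{theorem}\label{thm:subw}
Let $\mathcal Q$ be any class of CQs. The following are equivalent.
\begin{enumerate}
\item There are a constant $c$ and a function $f$ with $\size_{f(q)}(q,n)\le f(q)\,n^c$ for all $q\in\mathcal Q$ and all $n$.
\item $\mathcal Q$ has bounded semantic submodular width.
\end{enumerate}
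More precisely, let $q$ be a CQ and $w=\subw(\core(q))$. Then $\size_d(q,n)=O(n^{c_1w})$ for some $d$, where $c_1$ is an absolute constant. If $\size_d(q,n)=O(n^c)$ for any $d$ and $c\ge1$, then $c\ge\gamma w^{1/4}/c_0$.
\end{theorem}

\begin{proof}
It suffices to prove the two bounds. Suppose that $\size_d(q,n)=O(n^c)$. By Proposition~\ref{prop:marx} and Lemma~\ref{lem:reduce}, for every large cubic graph $G$ the function $\SUB_G(M)$ has circuits of depth $d+1$ with exponent $cc_0|V(G)|/w^{1/4}$. Proposition~\ref{prop:exp} gives $cc_0/w^{1/4}\ge\gamma$. The upper bound is Lemma~\ref{lem:subwupper} in the appendix, applied to $\core(q)$.
\end{proof}

For recursively enumerable classes, and assuming $\fpt\neq\wone$, bounded semantic submodular width is also equivalent to fixed-parameter tractability (\cite{Marx,CGLP} and \cite[Theorem~1.4]{L26}). Under these hypotheses, every fixed-parameter tractable class therefore has circuits with a fixed exponent whose depth is independent of the data. For bounded degree we recover the characterisation of~\cite{L22} in the circuit model, without either hypothesis.

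\begin{corollary}\label{cor:ghw}
Let $\mathcal Q$ be a class of CQs of bounded degree. The following are equivalent.
\begin{enumerate}
\item There are $c$ and $f$ with $\size_{f(q)}(q,n)\le(\|q\|n)^c$ for all $q\in\mathcal Q$ and all $n$.
\item There are $c$ and $f$ with $\size_{f(q)}(q,n)\le f(q)\,n^c$ for all $q\in\mathcal Q$ and all $n$.
\item $\mathcal Q$ has bounded semantic generalised hypertree width.
\end{enumerate}
\end{corollary}

\begin{proof}
The cores also have bounded degree. On such hypergraphs, bounded $\subw$ implies bounded $\fhw$ by \cite[Theorem~1.1]{L26}, and bounded $\fhw$ implies bounded $\ghw$ by~\cite{GLPR}. Both implications are unconditional. So Theorem~\ref{thm:subw} gives $2\Leftrightarrow3$, and $1\Rightarrow2$ is trivial.

Now assume 2 and 3. For $n\ge f(q)$, the circuits of statement 2 have size at most $n^{c+1}$. For $n<f(q)$, apply the polynomial-time algorithm for bounded $\ghw$ (see \cite[Proposition~2.2]{L22}) to $\core(q)$ and convert it into a circuit of size $(\|q\|n)^{O(1)}$. Its depth is at most its size, which in this range is bounded by a function of $q$.
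\end{proof}

\section{Conclusion \& Outlook}\label{sec:conc}

We have divided all classes of CQs into three cases with respect to non-uniform bounded-depth circuits. If the cores have bounded fractional hypertree depth, then constant depth and polynomial size suffice. If they have bounded submodular width but unbounded fractional hypertree depth, then a fixed exponent is possible only by letting the depth grow with the query. In all other cases no fixed exponent is possible at any depth independent of the data.

We do not know whether the constant-depth circuits can be made uniform, with the query in the input, when the degree is unbounded. Our construction is handed the core, the blocks and their covers. It would also be interesting to narrow the gap between the two exponents in Theorem~\ref{thm:subw}, and to determine the exact trade-off between depth and exponent for a given query.

\begin{thebibliography}{99}\small

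\bibitem{Jaguar} M.~Abo Khamis and H.~Chen. Jaguar: A primal algorithm for conjunctive query evaluation in submodular-width time. arXiv:2603.13624, 2026.

\bibitem{Adleman} L.~Adleman. Two theorems on random polynomial time. In \emph{FOCS}, 1978.

\bibitem{AGK} I.~Adler, T.~Gaven\v{c}iak and T.~Klimo\v{s}ov\'a. Hypertree-depth and minors in hypergraphs. \emph{Theor. Comput. Sci.} 463, 2012.

\bibitem{Amano} K.~Amano. $k$-Subgraph isomorphism on $\mathsf{AC}^0$ circuits. \emph{Comput. Complexity} 19, 2010.

\bibitem{BST} M.~Bannach, C.~Stockhusen and T.~Tantau. Fast parallel fixed-parameter algorithms via color coding. In \emph{IPEC}, 2015.

\bibitem{BIP} P.~Beame, R.~Impagliazzo and T.~Pitassi. Improved depth lower bounds for small distance connectivity. \emph{Comput. Complexity} 7, 1998.

\bibitem{BVS} C.~Berkholz and H.~Vinall-Smeeth. Factorised representations of join queries: Tight bounds and a new dichotomy. Preprint, 2025.

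\bibitem{CGLP} H.~Chen, G.~Gottlob, M.~Lanzinger and R.~Pichler. Semantic width and the fixed-parameter tractability of constraint satisfaction problems. In \emph{IJCAI}, 2020.

\bibitem{CM} H.~Chen and M.~M\"uller. The fine classification of conjunctive queries and parameterized logarithmic space complexity. In \emph{PODS}, 2013. arXiv:1306.5424.

\bibitem{COST} X.~Chen, I.~C.~Oliveira, R.~A.~Servedio and L.-Y.~Tan. Near-optimal small-depth lower bounds for small distance connectivity. In \emph{STOC}, 2016. arXiv:1509.07476.

\bibitem{GLPR} G.~Gottlob, M.~Lanzinger, R.~Pichler and I.~Razgon. Complexity analysis of generalized and fractional hypertree decompositions. \emph{J. ACM} 68(5), 2021.

\bibitem{Grohe} M.~Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. \emph{J. ACM} 54(1), 2007.

\bibitem{GM} M.~Grohe and D.~Marx. Constraint solving via fractional edge covers. \emph{ACM Trans. Algorithms} 11(1), 2014.

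\bibitem{Gyarfas} A.~Gy\'arf\'as. Problems from the world surrounding perfect graphs. \emph{Zastos. Mat.} 19, 1987.

\bibitem{KSS} J.~Keppeler, T.~Schwentick and C.~Spinrath. Work-efficient query evaluation in constant time with PRAMs. arXiv:2301.08178.

\bibitem{L22} M.~Lanzinger. The complexity of conjunctive queries with degree 2. In \emph{PODS}, 2022. arXiv:2111.11532.

\bibitem{L26} M.~Lanzinger. FPT iff PTIME for homomorphism problems on sparse-incidence and bounded-independence patterns. arXiv:2609.21840, 2026.

\bibitem{LRR} Y.~Li, A.~Razborov and B.~Rossman. On the $\mathsf{AC}^0$ complexity of subgraph isomorphism. \emph{SIAM J. Comput.} 46(3), 2017.

\bibitem{Marx} D.~Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. \emph{J. ACM} 60(6), 2013. arXiv:0911.0801.

\bibitem{Rosenthal} G.~Rosenthal. Beating treewidth for average-case subgraph isomorphism. arXiv:1902.06380, 2019.

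\bibitem{SW} D.~Slepian and J.~K.~Wolf. Noiseless coding of correlated information sources. \emph{IEEE Trans. Inf. Theory} 19(4), 1973.

\end{thebibliography}

\appendix
\section{Proof of the Upper Bound in Section~\ref{sec:subw}}

Algorithms for submodular width split tables according to degrees and extract a submodular function from the resulting sizes~\cite{Marx,Jaguar}. We follow this plan, but replace counting and splitting by sampling, since bounded-depth circuits of polynomial size cannot count exactly. The quadratic correction term below is a device of Marx~\cite{Marx}.

\begin{lemma}\label{lem:subwupper}
There is an absolute constant $c_1$ such that every CQ $q$ satisfies $\size_d(q,n)=O(n^{c_1\subw(q)})$ for some $d$.
\end{lemma}

\begin{proof}
Let $V$ be the set of variables, $\nu=|V|$ and $w=\subw(q)$. Put
\[
B=\lfloor2w\rfloor+1,\qquad \eta=\frac1{1+\nu^2},\qquad
J=\Bigl\lceil\frac{2^\nu(B+1)}{\eta}\Bigr\rceil,\qquad \delta=\frac\eta J,\qquad N=n^{2B+1}.
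\]
Only $N$ depends on $n$. We may assume that $n$ is large in terms of $q$, since finitely many orders can be handled by disjunctive normal forms.

\emph{The circuit.}
For each $Z\subseteq V$ and $0\le j\le J$, we compute a list $L^j_Z$ of $N$ assignments on $Z$. If $Z$ is an edge, choose an atom with variable set $Z$. The list $L^0_Z$ repeats each of the $n$ rows of its relation $N/n$ times, reading each variable at its first occurrence in the atom. The other lists of level 0 are arbitrary.

Each entry of $L^{j+1}_Z$ is produced independently, by a rule chosen uniformly from the following.
\begin{itemize}
\item \emph{Projection from $Y\supseteq Z$.} Restrict a uniformly random entry of $L^j_Y$ to $Z$.
\item \emph{Join of $X$ and $Y$, where $X\cup Y=Z$.} Choose a uniformly random entry $y$ of $L^j_Y$ and a uniformly random ordering of the positions of $L^j_X$. Combine $y$ with the first entry of $L^j_X$ that agrees with it on $X\cap Y$. If there is none, the result is arbitrary.
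\end{itemize}
There are at most $R=2\cdot4^\nu$ rules. All random choices are wired into the circuit.

The circuit accepts if, for some $j$ and some tree decomposition with at most $\nu$ nodes, one can choose an entry of $L^j_Z$ for every bag $Z$ with two properties. Entries at adjacent nodes must agree on their common variables, and each entry must satisfy all atoms inside its bag. This is tested bottom-up along each of the finitely many decompositions. The depth depends only on $q$, and the size is $N^{O(1)}$ times a factor depending only on $q$. An accepted choice combines to a solution, so the circuit never accepts wrongly.

\emph{Frequencies.}
Fix $D$ and $\tau\in q(D)$. Let $p^j_Z$ be the fraction of entries of $L^j_Z$ that equal $\tau|_Z$, and let
\[
g_j(Z)=\min\{B,\,-\log_n p^j_Z\},
\]
with $g_j(Z)=B$ when $p^j_Z=0$. Then $g_j(\emptyset)=0$, and $g_0(e)\le1$ for every edge $e$.

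Condition on level $j$, and suppose that some rule produces $\tau|_Z$ with probability $\pi\ge n^{-2B}$. The expected number of correct entries in $L^{j+1}_Z$ is at least $N\pi/R\ge n/R$. By the Chernoff bound,
\begin{equation}\label{eq:freq}
p^{j+1}_Z\ge\frac{\pi}{2R}\ge\pi n^{-\delta}
\end{equation}
except with probability $\exp(-n/(8R))$. For large $n$, with probability at least $1/2$, \eqref{eq:freq} holds for all $j<J$, all $Z$ and all such rules. Assume this event. We claim that
\begin{align}
g_{j+1}(X)&\le g_j(Y)+\delta &&\text{for }X\subseteq Y,\label{eq:mono}\\
g_{j+1}(X\cap Y)+g_{j+1}(X\cup Y)&\le g_j(X)+g_j(Y)+2\delta &&\text{for all }X,Y.\label{eq:sub}
\end{align}
Inequality~\eqref{eq:mono} is trivial if $g_j(Y)=B$, and otherwise it follows from~\eqref{eq:freq} for projection from $Y$. If $g_j(X)=B$ or $g_j(Y)=B$, then~\eqref{eq:sub} follows from~\eqref{eq:mono} and $g_{j+1}\le B$. Otherwise, let $\theta\ge p^j_X$ be the fraction of entries of $L^j_X$ that agree with $\tau$ on $X\cap Y$. Projection from $X$ to $X\cap Y$ succeeds with probability $\theta$, and the join of $X$ and $Y$ succeeds with probability at least $p^j_Yp^j_X/\theta$. Both numbers are at least $n^{-2B}$, and their product is $p^j_Xp^j_Y$. So~\eqref{eq:freq} gives~\eqref{eq:sub}.

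\emph{A stable level.}
By~\eqref{eq:mono}, each quantity $g_j(Z)-j\delta$ is non-increasing in $j$. It lies in $[-\eta,B]$, so the sum over all $Z$ falls by at most $2^\nu(B+1)$ in total. Hence it falls by at most $\eta$ in some step from $j$ to $j+1$. For this $j$, the function $g=g_j$ satisfies $g(Z)\le g_{j+1}(Z)-\delta+\eta$ for every $Z$. With~\eqref{eq:mono} and~\eqref{eq:sub} we obtain
\[
g(X)\le g(Y)+\eta\quad(X\subseteq Y),\qquad
g(X\cap Y)+g(X\cup Y)\le g(X)+g(Y)+2\eta .
\]
Also $g(e)\le1+j\delta\le1+\eta$ for every edge $e$.

Let $\varphi(X)=|X|(2\nu-|X|)$, so that $0\le\varphi\le\nu^2$. For $X\subsetneq Y$ we have $\varphi(Y)-\varphi(X)\ge1$. For incomparable $X$ and $Y$,
\[
\varphi(X)+\varphi(Y)-\varphi(X\cap Y)-\varphi(X\cup Y)=2\,|X\setminus Y|\,|Y\setminus X|\ge2 .
\]
Therefore $b=(g+\eta\varphi)/2$ is monotone and submodular. Moreover $b(\emptyset)=0$, and $b(e)\le(1+\eta+\eta\nu^2)/2=1$ for every edge $e$.

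By the definition of $\subw$, some tree decomposition has $b(Z)\le w$ on every bag $Z$. Merging adjacent nested bags, we may assume that it has at most $\nu$ nodes. Every bag has $g(Z)\le2w<B$, so $\tau|_Z$ occurs in $L^j_Z$, and the circuit accepts.

\emph{Removing the randomness.}
Each database with a solution is accepted with probability at least $1/2$. For fixed $q$ there are $2^{O(n\log n)}$ databases of order $n$. Hence some disjunction of $O(n\log n)$ circuits drawn as above is correct on all of them. Since $N=n^{O(w)}$ and $w\ge1$, this proves the lemma.
\end{proof}

\end{document}
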